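# A Short Proof of Global Convergence for Five Conjugate Gradient Methods with the Chen–Chen Steplength

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Chen proposed the explicit steplength $\alpha_k=-\delta g_k^Td_k/(\|g_k\|^2+\|d_k\|^2)$ for conjugate gradient methods. We give a short, self-contained proof of their convergence theorem. Suppose that the initial level set is bounded, the gradient is $\mu$-Lipschitz near it, and $0<\delta<1/\mu$. Then: (1) the CD, FR, PRP and LS methods satisfy $\liminf\|g_k\|=0$; (2) so does the DY method if the objective function is also strongly convex there. The proof uses one estimate for a single step and one infinite product. It also shows that convexity is needed only to keep the DY denominator nonzero.

**Keywords** unconstrained optimization; conjugate gradient method; explicit steplength; global convergence

**MR(2010) Subject Classification** 90C30; 65K05

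## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$

starts from a point $x_1$ and computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=g(x_k)$. Write $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The conjugate descent (CD), Fletcher–Reeves (FR), Polak–Ribière–Polyak (PRP), Liu–Storey (LS) and Dai–Yuan (DY) methods are defined by

$$\beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},$$

$$\beta_k^{LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

The steplength $\alpha_k$ usually comes from a line search [1]. Sun and Zhang [2] studied instead the formula

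$$\alpha_k=-\frac{\delta g_k^Td_k}{d_k^TQ_kd_k} \tag{1.5}$$

with positive definite matrices $Q_k$. For functions with a Lipschitz gradient, they obtained convergence results for the PRP and CD methods and, under strong convexity, for the FR and DY methods. This work was extended in [3, 4]. Chen and Chen [5] then introduced

$$\alpha_k=-\frac{\delta g_k^Td_k}{\|g_k\|^2+\|d_k\|^2}. \tag{1.6}$$

Their main result [5, Theorems 2.12 and 2.13] assumes a bounded level set, a $\mu$-Lipschitz gradient near it, and $0<\delta<1/\mu$. It states that $\liminf\|g_k\|=0$ for the CD, FR, PRP and LS methods, and also for the DY method when $f$ is strongly convex.

The proof in [5] is the only one we know for (1.6), and it passes through seven lemmas. For CD and DY it follows the standard pattern of [6, 7]: assume that the gradients stay away from zero, show that a rescaled $\|d_k\|^2$ grows at most linearly, and compare with the harmonic series. For FR, PRP and LS it uses $x_{k+1}-x_k\to0$, the limit of $\beta_k$, and the boundedness of $\{d_k\}$. In the FR case this boundedness is inferred from $\beta_k\to1$ and $\|d_k\|\le\|g_k\|+\beta_k\|d_{k-1}\|$, which by themselves do not imply it.

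We prove the whole result from two short lemmas, without any of these steps. The main observation is that (1.6) can be rewritten as

$$\|d_k+g_k\|^2=\Big(1-\frac{2\alpha_k}{\delta}\Big)\big(\|g_k\|^2+\|d_k\|^2\big).$$

For CD, FR and DY these relations telescope into a product, which gives $\sum|\alpha_k|=\infty$. The decrease of $f$ gives $\sum|\alpha_k|\|g_k\|^2<\infty$, and convergence follows. For PRP and LS, the estimate for a single step bounds $\|d_k+g_k\|/\|g_k\|$ directly.

Several ingredients are known. The sum (2.4) below is a Zoutendijk-type condition, also found in [5]. Squaring $d_k+g_k=\beta_kd_{k-1}$, and the DY identity (2.9), come from Dai and Yuan [7], who also studied parameters $\beta_k$ of ratio form in [8]. The closest statement we know to our Lemma 2.5 is a theorem of Lucambio Pérez and Prudente [9, Theorem 4.3], which uses weights of the same kind. It assumes the Wolfe conditions, which (1.6) need not satisfy. Its proof uses a product to absorb a cross term, and then still needs linear growth and the harmonic series. Controlling PRP directions by short steps goes back to Grippo and Lucidi [10], and pairing two consecutive iterations to avoid a descent condition appears in [11]. None of these results is used without proof.

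## 2. Analysis of global convergence

The hypotheses are those of [5].

**Assumption 2.1** The level set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded, and there is $\mu>0$ such that $\|g(x)-g(y)\|\le\mu\|x-y\|$ for all $x,y$ in a neighborhood $\mathcal N$ of $\mathcal L$.

**Assumption 2.2** Assumption 2.1 holds, and $f$ is strongly convex on $\mathcal N$: there is $\lambda>0$ such that $[g(x)-g(y)]^T(x-y)\ge\lambda\|x-y\|^2$ for all $x,y\in\mathcal N$.

**Remark 2.3** Boundedness of $\mathcal L$ is automatic for a strongly convex function. Also $\lambda\le\mu$, so the condition $\delta<\min\{1/\mu,1/\lambda\}$ of [5] is the same as $\delta<1/\mu$.

Throughout this section $0<\delta<1/\mu$. A method stops if it reaches a stationary point, so we assume that every $g_k$ it produces is nonzero. Put

$$q=\mu\delta<1,\qquad t_k=-g_k^Td_k,\qquad D_k=\|g_k\|^2+\|d_k\|^2 .$$

The steplength (1.6) is then

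$$\alpha_k=\delta t_k/D_k. \tag{2.1}$$

We make no assumption on the sign of $t_k$. Taking the inner product of (1.3) with $-g_k=-g_{k-1}-y_{k-1}$ gives

$$t_k=\|g_k\|^2+\beta_k\big(t_{k-1}-d_{k-1}^Ty_{k-1}\big). \tag{2.2}$$

**Lemma 2.4** *Under Assumption 2.1, let the iterates be given by (1.2) and (2.1), with arbitrary directions $d_k$. Then they remain in $\mathcal L$, every step satisfies*

$$\|y_k\|\,\|d_k\|\le q|t_k|, \tag{2.3}$$

*and*

$$\sum_k t_k^2/D_k<\infty. \tag{2.4}$$

**Proof** Let $x_k\in\mathcal L$. If $t_k=0$, then $x_{k+1}=x_k$ and (2.3) is trivial. Otherwise $\alpha_kt_k>0$. Put $x(s)=x_k+s\alpha_kd_k$ for $0\le s\le1$. Whenever $x(s)\in\mathcal L$, we have

$$\|g(x(s))-g_k\|\,\|d_k\|\le\mu|\alpha_k|\,\|d_k\|^2\le q|t_k|, \tag{2.5}$$

and hence

$$\frac{d}{ds}f(x(s))=-\alpha_kt_k+\alpha_k[g(x(s))-g_k]^Td_k\le-(1-q)\alpha_kt_k<0. \tag{2.6}$$

The segment therefore stays in the closed set $\mathcal L$. Indeed, if $x(s_1)\notin\mathcal L$, then (2.6) would fail at the largest $s<s_1$ with $x(s)\in\mathcal L$.

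Now (2.5) at $s=1$ is (2.3). Integrating (2.6) gives $f(x_k)-f(x_{k+1})\ge(1-q)\delta t_k^2/D_k$. Since $f$ is bounded below on the compact set $\mathcal L$, summation gives (2.4). □

**Lemma 2.5** *Under Assumption 2.1, let $\{x_k\}$ be given by (1.2), (1.3) and (2.1). Suppose that there are numbers $w_k$ with*

$$\|g_k\|^2\le w_k\le|t_k|\quad(k\ge1),\qquad 0<|\beta_k|\le w_k/w_{k-1}\quad(k\ge2).$$

*Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.7}$$

**Proof** Put $a_k=2t_k/D_k$, which equals $2\alpha_k/\delta$. For $k\ge2$,

$$(1-a_k)D_k=\|d_k+g_k\|^2=\beta_k^2\|d_{k-1}\|^2\le\frac{w_k^2}{w_{k-1}^2}D_{k-1}.$$

Here $1-a_k>0$, because $\beta_k\ne0$ and $t_{k-1}\neq0$. Multiplying these inequalities for $k=2,\dots,m$ gives

$$\frac{w_1^2}{D_1}\prod_{k=2}^m(1-a_k)\le\frac{w_m^2}{D_m}\le\frac{t_m^2}{D_m}.$$

The right side tends to zero by (2.4). If $\sum|a_k|$ were finite, the product would have a positive limit, so $\sum|a_k|=\infty$. On the other hand, $\sum|a_k|\|g_k\|^2\le2\sum t_k^2/D_k<\infty$. This proves (2.7). □

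**Theorem 2.6** *Under Assumption 2.1, the CD, FR, PRP and LS methods with the steplength (2.1), $0<\delta<1/\mu$, are well defined and satisfy (2.7).*

**Proof** *The CD and FR methods.* We have $t_1=\|g_1\|^2$. If $t_{k-1}\ge\|g_{k-1}\|^2$, then for either method $\beta_k$ is defined and

$$0<\beta_k\le\|g_k\|^2/\|g_{k-1}\|^2 .$$

The bracket in (2.2) is positive by (2.3), so $t_k\ge\|g_k\|^2$. By induction, Lemma 2.5 applies with $w_k=\|g_k\|^2$.

*The PRP and LS methods.* Put $\tau_k=t_k/\|g_k\|^2$ and $e_k=\|d_k+g_k\|/\|g_k\|$. Then $e_1=0$, and the Cauchy–Schwarz inequality gives $|\tau_k-1|\le e_k$. For $k\geq2$ we have $e_k=|\beta_k|\|d_{k-1}\|/\|g_k\|$, so (1.4) and (2.3) give

$$e_k\le q\quad\text{(LS)},\qquad\qquad e_k\le q|\tau_{k-1}|\le q(1+e_{k-1})\quad\text{(PRP)}. \tag{2.8}$$

For LS this yields $\tau_k\ge1-q>0$, so inductively the denominator of $\beta_{k+1}$ is nonzero. For PRP it yields $|\tau_k-1|\le q|\tau_{k-1}|$. In neither case can $\tau_k$ tend to zero.

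For both methods, (2.8) also gives $e_k\le q/(1-q)$ by induction. Thus $\|d_k\|\le\|g_k\|/(1-q)$, and $D_k\le C\|g_k\|^2$ with $C=1+(1-q)^{-2}$. Therefore

$$\sum_k\tau_k^2\|g_k\|^2\le C\sum_k t_k^2/D_k<\infty .$$

Since $\tau_k\not\to0$, (2.7) follows. □

**Theorem 2.7** *Under Assumption 2.2, the DY method with the steplength (2.1), $0<\delta<1/\mu$, is well defined and satisfies (2.7). Under Assumption 2.1 alone, (2.7) still holds provided that $d_k^Ty_k\neq0$ for all $k$.*

**Proof** Whenever $\beta_k^{DY}$ is defined, (2.2) reduces to

$$t_k=\beta_kt_{k-1}. \tag{2.9}$$

By (2.3), it follows that

$$|t_k|=\|g_k\|^2\,\frac{|t_{k-1}|}{|d_{k-1}^Ty_{k-1}|}\ge\|g_k\|^2 .$$

So if no denominator vanishes, Lemma 2.5 applies with $w_k=|t_k|$.

Under Assumption 2.2 no denominator vanishes. Indeed, $t_1>0$. If $t_{k-1}>0$, then $d_{k-1}^Ty_{k-1}\ge\lambda\alpha_{k-1}\|d_{k-1}\|^2>0$, so $\beta_k>0$, and $t_k>0$ by (2.9). □

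## 3. Final remarks

Theorems 2.6 and 2.7 contain Theorems 2.12 and 2.13 of [5], with the same hypotheses and the same range of $\delta$. We note two by-products of the proof.

First, under the hypotheses of Theorem 2.6, the PRP and LS methods satisfy $\sum\|g_k\|^2<\infty$, so the whole sequence of gradients tends to zero. We showed that $\sum\tau_k^2\|g_k\|^2<\infty$, and for LS it suffices to recall that $\tau_k\ge1-q$. For PRP, (2.3) gives $\|y_k\|\le q\|g_k\|$ (trivially so if $d_k=0$), and hence $\|g_k\|\le2\|g_{k-1}\|$. Combining this with $1\le|\tau_k|+|\tau_{k-1}|$ gives

$$\|g_k\|\le|\tau_k|\|g_k\|+2|\tau_{k-1}|\|g_{k-1}\|,$$

and the right side is square summable.

Second, the proofs use the steplength only through the conditions

$$\alpha_k=c_kt_k,\qquad c_k\ge c/D_k,\qquad \mu c_k\|d_k\|^2\le q,$$

with constants $c>0$ and $q<1$. Both theorems therefore hold for any such rule. This includes (1.5), with $\alpha_k=0$ if $d_k=0$, when the eigenvalues of all $Q_k$ lie in a fixed interval $[\nu,\nu']\subset(0,\infty)$ and $0<\delta<\nu/\mu$.
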